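# A Runge Phenomenon for the Regularized Modified Gauss–Newton Method in Planar Periodic Gravimetry

Claude

*Autonomous unpublished manuscript*

**Abstract**—The first stage of the regularized modified Gauss–Newton method is a Tikhonov equation whose derivative is frozen at the trial solution. We ask which solutions it recovers in planar periodic gravimetry, with a flat trial interface, the solution space $H^s$, $s>3/2$, and a translation-invariant information operator. If the regularized solutions for exact data exist and stay bounded as the parameter tends to zero, then the true interface must be real analytic near each of its shallowest points. Analyticity is not sufficient: for a dense set of analytic, sourcewise representable interfaces, no parameter choice gives convergence. On the other hand, suppose that the data space is also $H^s$, the information operator is the identity, and the source element is small enough. Then, for at least one of two explicit parameter values, there is a regularized solution whose error has almost the usual Hölder order.

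**Keywords:** ill-posed problem, frozen derivative, modified Gauss–Newton method, inverse gravimetry, harmonic measure

## 1. INTRODUCTION

Let a nonlinear ill-posed equation
$$A(u)=f \tag{1}$$
in Hilbert spaces $U,F$ have a solution $\hat u$, and let $\|f-f_\delta\|_F\le\delta$. Fix a trial solution $u^0$ and a positive definite information operator $B$, and put $K=A'(u^0)$. Vasin's two-stage method [1] replaces (1) by
$$K^*(A(u)-f_\delta)+\alpha B(u-u^0)=0 \tag{2}$$
and solves (2) by the process
$$u^{k+1}=u^k-\gamma(K^*K+\alpha B)^{-1}\big[K^*(A(u^k)-f_\delta)+\alpha B(u^k-u^0)\big]. \tag{3}$$
For $B=I$, the error bound $O(\delta^{2p/(2p+1)})$ is obtained in [1, 2] on the class
$$\mathcal K(p,r)=\{u^0+(K^*K)^pv:\ \|v\|_U\le r\},\qquad 0<p\le1,$$
under a condition that places the range of $A'(u)$ in that of $K$. For related frozen methods and their nonlinearity conditions, see [3–5].

Frozen two-stage methods are applied to the recovery of a density interface from gravity data [6]. In the planar periodic model, the interface has depth $u(x)>0$, $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and
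$$A(u)(x)=\frac1{2\pi}\int_{\mathbb T}\ln\big(2\cosh u(y)-2\cos(x-y)\big)\,dy .$$
In terms of the Fourier coefficients $[v]_n=\frac1{2\pi}\int_{\mathbb T}ve^{-inx}dx$,
$$[A(u)]_0=[u]_0,\qquad [A(u)]_n=-|n|^{-1}[e^{-|n|u}]_n\quad(n\ne0). \tag{4}$$

Throughout, $U=H^s(\mathbb T)$ with $s>3/2$ and $F=H^{s'}(\mathbb T)$ are real Sobolev spaces, and $U_+$ is the set of positive functions in $U$. The trial solution is flat, $u^0\equiv h>0$. The operator $B$ is bounded, self-adjoint and positive definite, and it commutes with translations. Then $K$ has the multiplier $e^{-h|n|}$. For $\gamma=1$, process (3) is the Parker–Oldenburg iteration [7] with a Tikhonov filter. Convergence of that iteration with a fixed low-pass filter is discussed in [8].

The range condition fails in every ball about $u^0$, because $A'(h-c)$ has the multiplier $e^{-(h-c)|n|}$. So it is natural to ask: *which interfaces does Eq. (2) recover as $\alpha\to0$?* We know of no earlier answer, positive or negative, for nonflat interfaces.

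Theorem 1 shows that a recoverable interface must be analytic near its *crests*, the points of minimum depth. Theorem 2 shows that, as in Runge's example for interpolation, even analytic interfaces can be lost. This happens in $\mathcal K(p,r)$ for every $r$ when $p$ is small. Theorem 3 goes the other way: for $F=U$, $B=I$, fixed $p$ and small $r$, Eq. (2) with a suitable $\alpha$ almost attains the order found in [1].

The obstruction is a conflict between two frequency bounds. A solution of (2) has essentially no frequencies above $N=|\ln\alpha|/(h+\min\hat u)$. But harmonic measure concentrates at a crest, so there the data force the solution to reproduce $\hat u$ up to a fixed multiple of $N$ greater than $N$.

## 2. PROPERTIES OF THE REGULARIZED SOLUTIONS

We write $z=x+it$ for points of $\mathbb C/2\pi\mathbb Z$, $\|\cdot\|$ for the norm of $U$, and $\|\cdot\|_\infty$ for the maximum norm on $\mathbb T$. Put $\beta_0=\min\{s-3/2,1/2\}$, so that $U\subset C^{1,\beta_0}$. The constants $C,c>0$ do not depend on $\alpha$ or $N$.

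Equation (2) reads
$$e^{-h|n|}[A(u)-f_\delta]_n+\alpha b_n[u-h]_n=0,\qquad b_n\asymp(1+n^2)^{s-s'}. \tag{5}$$
For $\hat u\in U_+$, an *$\alpha$-solution* is a function $u\in U_+$ satisfying (5) with $f_\delta=f=A(\hat u)$.

Let $m=\min\{\min u,\min\hat u\}$. By (4), $|[A(u)-f]_n|\le2e^{-m|n|}$ for $n\ne0$. Hence an $\alpha$-solution satisfies
$$|[u]_n|\le2\alpha^{-1}b_n^{-1}e^{-(h+m)|n|}\quad(n\neq0). \tag{6}$$
For uniformly bounded $\alpha$-solutions and small $\alpha$, we also have
$$\sum_{n\ge0}e^{-hn}\,|[A(u)-f]_{-n}|\le\alpha|\ln\alpha|^C. \tag{7}$$
Here (5) is used for $n\le|\ln\alpha|/h$, and the bound $2$ for larger $n$.

For two interfaces $u,v$, their difference $\xi=u-v$, and a contour $\Sigma$, put
$$G_\Sigma(z)=\int_\Sigma\int_0^1\xi(\zeta)\,S\big(z-\zeta-iv(\zeta)-i\theta\xi(\zeta)\big)\,d\theta\,d\zeta,\qquad S(z)=\frac1{2\pi(e^{iz}-1)} .$$
The function $G_{\mathbb T}$ is the integral of $S(z-\cdot)$ over the signed region between the graphs. It is bounded, and it is holomorphic outside that region. Expanding $S$ in a geometric series gives
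$$G_{\mathbb T}(z)=\sum_{n\ge1}[A(u)-A(v)]_{-n}e^{-inz}\qquad(t\le-h). \tag{8}$$

For $\phi>0$, let $\omega_\phi$ be the harmonic function in $\Omega_\phi=\{-h<t<\phi(x)\}$ that equals $1$ on $t=-h$ and $0$ on the graph of $\phi$. We use three classical facts.

* *Two-constants theorem.* If $G$ is holomorphic, $|G|\le M$ in $\Omega_\phi$, and $|G|\le Me^{-L}$ on $t=-h$, then $|G|\le Me^{-L\omega_\phi}$.
* *Kellogg's theorem* [9, Section 3.3]. A conformal map of a $C^{1,\beta}$ Jordan domain onto a disk is a $C^1$ diffeomorphism of the closures. Comparison with the Green function therefore gives $\omega_{\hat u}\ge c(\hat u(x)-t)$.
* *Schauder's estimate* [10, Section 8.11]. The $C^{1,\beta}(\overline\Omega_\phi)$ norm of $\omega_\phi$ is bounded in terms of $h$, $\beta$ and $\|\phi\|_{C^{1,\beta}}$.

The first lemma is a logarithmic stability estimate of a type familiar in inverse potential theory. Its first step adapts Novikov's uniqueness argument; see [11]. We give a proof because we need an exponent greater than one.

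**Lemma 1.** *Let $\alpha_j\to0$, and let $u_j$ be $\alpha_j$-solutions that are bounded in $U$. If $0<\beta<\beta_0$, then $\|u_j-\hat u\|_\infty\le|\ln\alpha_j|^{-1-\beta}$ for all large $j$.*

**Proof.** Let $u$ be the uniform limit of a subsequence. By (4) and (5),
$$\int_{\mathbb T}\big[W(x+iu(x))-W(x+i\hat u(x))\big]dx=0 \tag{9}$$
for $W=e^{inz}$, $n\ge0$, and for the conjugate functions. The map $e^{iz}$ takes $\{t\ge\min(u,\hat u)\}\cup\{i\infty\}$ onto a closed starlike Jordan domain. By dilation and Runge's theorem, (9) holds for every $W$ harmonic in this domain and continuous on its closure.

Take the boundary values $\tanh(k(\hat u-u))$ and let $k\to\infty$. Then (9) holds for the harmonic extension $W$ of $\operatorname{sign}(\hat u-u)$. If $u\ne\hat u$, both signs occur, since $[u]_0=[\hat u]_0$. Thus $|W|<1$ in the interior, and the integrand in (9) is positive wherever $u\ne\hat u$. This is impossible, so $u_j\to\hat u$ uniformly. The same argument shows that $A$ is injective.

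Now drop the index and take $v=\hat u$. Put
$$L=|\ln\alpha|,\qquad \varepsilon=\|\xi\|_\infty=|\xi(x_0)|,\qquad d=4\varepsilon+C_0L^{-1}\ln L .$$
Let $\Gamma$ be the graph of $\hat u-d/2$. Apply the two-constants theorem to $G_{\mathbb T}(z-i\varepsilon)$ in $\Omega_{\hat u}$, using (7) and (8). If $C_0$ is large, it gives $|G_{\mathbb T}|\le Ce^{-cLd}\le CL^{-3}$ on $\Gamma$.

Let $Z$ map $\{t>\hat u(x)\}\cup\{i\infty\}$ conformally onto the unit disk, with $Z(i\infty)=0$ and $Z(x_0+i\hat u(x_0))=1$. Put
$$w(z)=\frac{1+Z(z+id)}{1-Z(z+id)} .$$
By Kellogg's theorem, for $|t-\hat u(x)|\le d/2$ we have
$$|w|\le C/d,\qquad \operatorname{Re}w\asymp\frac d{d^2+|x-x_0|^2}.$$
By the residue theorem, $\int_\Gamma S(z-\zeta)w(z)\,dz=w(\zeta)-1$ for $\zeta$ between the graphs. Setting $P(x)=\int_0^1\operatorname{Re}w(x+i\hat u+i\theta\xi)\,d\theta$, we obtain
$$\int_{\mathbb T}\xi P\,dx=\operatorname{Re}\int_\Gamma G_{\mathbb T}\,w\,dz+2\pi[\xi]_0=O(L^{-2}).$$

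Since $\xi'(x_0)=0$, we have $|\xi(x)-\xi(x_0)|\le\min\{C|x-x_0|^{1+\beta_0},2\varepsilon\}$. Split the integral at $|x-x_0|=Jd$ and use $\int P\asymp1$. This gives
$$\varepsilon\le C(Jd)^{1+\beta_0}+C\varepsilon/J+CL^{-2}.$$
Fix a large $J$. Since $\varepsilon\to0$, the terms containing $\varepsilon$ on the right can be absorbed, and $\varepsilon\le C(L^{-1}\ln L)^{1+\beta_0}$. ∎

For the rest of this section, fix a nonconstant $u_*\in U_+$ with a crest at $0$, and put $a=h+u_*(0)$.

**Lemma 2.** *There is $\eta\in(0,1/40)$, depending only on $u_*$ and $h$, with the following property. For any $\beta\in(0,\beta_0)$ and $R'$, there is $r_0>0$ such that the conditions $\|\phi\|_{C^{1,\beta}}\le R'$ and $\|\phi-u_*\|_\infty\le r_0$ imply*
$$a\,\omega_\phi(x+it)\ge(1+20\eta)(\phi(x)-t)\qquad\text{for }|x|\le r_0,\quad 0\le\phi(x)-t\le r_0 .$$

**Proof.** The function $a\omega_{u_*}-(u_*(0)-t)$ is harmonic and nonnegative in the strip $-h<t<u_*(0)$. It is not identically zero, because $u_*$ is nonconstant, and it vanishes at $iu_*(0)$. By Hopf's lemma, $-a\,\partial_t\omega_{u_*}(iu_*(0))>1+20\eta$ for some $\eta\in(0,1/40)$.

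If the assertion failed, there would be functions $\phi_k\to u_*$, bounded in $C^{1,\beta}$, and points $z_k\to iu_*(0)$ with $-a\,\partial_t\omega_{\phi_k}(z_k)<1+20\eta$. Transfer the functions $\omega_{\phi_k}$ to a fixed strip by rescaling vertical segments. By Schauder's estimate and uniqueness for the Dirichlet problem, they converge in $C^1$ to the transferred $\omega_{u_*}$. This is a contradiction. ∎

For an $\alpha$-solution $u$ with $\alpha=e^{-aN}$, let $u^\flat$ be its Fourier sum over $|n|\le(1+\eta)N$. For a function $\chi\ge0$, write
$$D(\tau,l)=\{0\le t\le\tau\chi(x)+l\},\qquad \ell=\sqrt{\ln N}/N .$$
For each $c>0$, the factor $e^{cN\ell}$ grows faster than every power of $\ln N$ and more slowly than every positive power of $N$.

The main tool is part (iii) of the next lemma. It carries an error bound from the real axis into a complex neighborhood of the crest with only a logarithmic loss.

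**Lemma 3.** *Let $\beta\in(0,\beta_0)$ and $R>0$. There exist a smooth $\chi:\mathbb T\to[0,1]$ with $\chi(0)=1$ and a number $\tau_0\in(0,1/2)$ such that the following statements hold for all large $N$ and all $\tau\in[0,\tau_0]$.*

*(i) If $E$ is a trigonometric polynomial of degree at most $n$ and $0\le l\le1/2$, then*
$$\max_{D(\tau,l)}|E|\le e^{(1+\eta)nl}\max_{D(\tau,0)}|E| .$$

*(ii) Let $u$ be an $e^{-aN}$-solution, and let $u$ and $\hat u$ be uniformly within $2\tau_0$ of $u_*$. Then $u-u^\flat$ and its first two derivatives are $O(e^{-cN})$ in the strip $|t|\le3\tau_0$.*

*(iii) Let $N^{-2}\le\mu\le N^{-1-\beta}$. Let $u,v\in U_+$ be holomorphic near $D=D(\tau,\ell)$, and let $\xi=u-v$. Assume that*

* *(a) $\|v\|_{C^{1,\beta}(D)}\le R$ and $\|v-u_*\|_\infty\le\tau_0$;*
* *(b) $\|\xi\|_\infty\le\mu$, and $|\xi-E|\le\mu$ on $D$ for a trigonometric polynomial $E$ of degree at most $(1+10\eta)N$;*
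* *(c) $\sum_{n\ge1}e^{-hn}|[A(u)-A(v)]_{-n}|\le e^{-(1-\eta)aN}$.*

*Then $|\xi|\le\mu\ln^2N$ on $D(\tau,0)$.*

**Proof.** We first choose the constants. Under (a), put $\varphi(\zeta)=\zeta+iv(\zeta)$. By interpolation, $v'(x+it)-u_*'(x)$ is uniformly small on $D$ when $\tau_0$ is small and $N$ is large. In particular, $\operatorname{Re}\varphi'$ is close to $1$. If $\tau_0\|\chi\|_{C^2}$ is also small, the boundary of $D$ is almost horizontal, so $\varphi$ is uniformly bi-Lipschitz on $D$.

The map $\varphi$ takes the curve $\Lambda=\{t=\tau\chi(x)+\ell\}$ onto the graph of a function $\phi$ that is $C^1$-close to $u_*$. Moreover, $\|\phi\|_{C^{1,\beta}}\le R'$, where $R'$ depends only on $R$. Take $r_0$ from Lemma 2 for this $R'$. Next take $\chi$ supported in $[-r_0/2,r_0/2]$. Finally take $\tau_0\le a\eta/12$ sufficiently small.

(i) This is an inequality of Bernstein–Walsh type. Put $\rho=t-\tau\chi(x)$. The function $\rho-\tau\|\chi''\|_\infty\rho^2$ is superharmonic in $\{\tau\chi<t<1\}$. It vanishes on $t=\tau\chi$ and is at least $1/(1+\eta)$ on $t=1$. Since $|E(x+i)|\le e^n\|E\|_\infty$, the claim follows from the maximum principle for $\ln|E|$.

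(ii) For $|n|>(1+\eta)N$, inequality (6) gives
$$|[u]_n|\le2b_n^{-1}e^{-(a\eta/(1+\eta)-2\tau_0)|n|}\le2b_n^{-1}e^{-4\tau_0|n|},$$
and the claim follows by summation.

(iii) Put $M=\mu\ln^2N$. The maximum of $|\xi|$ over $D(\tau,0)$ is continuous in $\tau$ and is at most $\mu$ for $\tau=0$. The hypotheses persist when $\tau$ decreases. It therefore suffices to show that $|\xi|\le M$ on $D(\tau,0)$ implies $|\xi|\le M/2$ there.

Assume the former bound. By (b) and (i),
$$|\xi|\le M_1:=3Me^{(1+12\eta)N\ell}\quad\text{on }D. \tag{10}$$
Note that $NM_1\to0$ and $NM_1^2=o(\mu)$.

For $0\le t\le1/N$, we have $|E|\le e^2\|E\|_\infty$, so $|\xi|\le16\mu\le M/2$. It remains to consider $\zeta_0\in D(\tau,0)$ with $\operatorname{Im}\zeta_0\ge1/N$. For such a point, $|\operatorname{Re}\zeta_0|\le r_0/2$.

Put $z_0=\varphi(\zeta_0)$. Along the vertical segment from $\zeta_0$ to $\Lambda$, the $t$-derivative of $\operatorname{Im}\varphi-\phi(\operatorname{Re}\varphi)$ equals $1-\operatorname{Im}v'+\phi'\operatorname{Re}v'$. This is close to $1+(u_*')^2$. The length of the segment lies between $\ell$ and $\tau_0+\ell$. Hence
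$$(1-\eta)\ell\le\phi(\operatorname{Re}z_0)-\operatorname{Im}z_0\le r_0,\qquad|\operatorname{Re}z_0|\le r_0. \tag{11}$$

Since $M_1=o(1/N)$, the function $G_\Lambda(z-i/N)$ is holomorphic in $\Omega_\phi$ and bounded there by $M_2=CM_1\ln N\ge N^{-2}$. By Cauchy's theorem, $G_\Lambda$ has the same expansion (8) as $G_{\mathbb T}$. Thus (c) gives $|G_\Lambda(z-i/N)|\le M_2e^{-(1-2\eta)aN}$ on $t=-h$.

Apply the two-constants theorem at $z_0+i/N$, together with Lemma 2 and (11). Since $(1-2\eta)^2(1+20\eta)\ge1+13\eta$, we obtain from (10)
$$|G_\Lambda(z_0)|\le M_2e^{-(1+13\eta)N\ell}\le CM\ln N\,e^{-\eta N\ell}=o(M). \tag{12}$$

Finally, put $I_\Sigma=\int_\Sigma\xi(\zeta)S(z_0-\varphi(\zeta))\,d\zeta$. The point $z_0$ is at distance at least $c/N$ from both $\varphi(\mathbb T)$ and $\varphi(\Lambda)$. On bounded parts of the cylinder, $|S(z)|\le C/|z|$ and $|S'(z)|\le C/|z|^2$. Therefore
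$$|I_{\mathbb T}|\le C\mu\ln N=o(M),\qquad|I_\Lambda-G_\Lambda(z_0)|\le CNM_1^2=o(M).$$
The residue theorem gives $I_\Lambda-I_{\mathbb T}=\xi(\zeta_0)/\varphi'(\zeta_0)$. Together with (12), this yields $\xi(\zeta_0)=o(M)$, uniformly in $\zeta_0$ and $\tau$. ∎

## 3. A NECESSARY CONDITION FOR CONVERGENCE AND THE RUNGE PHENOMENON

**Theorem 1.** *Let $\hat u\in U_+$, and let $\alpha_j\to0$ with $\ln\alpha_{j+1}/\ln\alpha_j\to1$. Suppose that there are $\alpha_j$-solutions $u_j$ that are bounded in $U$. Then $\hat u$ is real analytic near each of its crests.*

**Proof.** We may assume that $\hat u$ is nonconstant and that the crest is at $0$. Take $u_*=\hat u$, write $\alpha_j=e^{-aN_j}$, and let $\ell_j$ correspond to $N_j$. Pass to a subsequence with
$$1+\eta\le N_{j+1}/N_j\le1+2\eta .$$
Fix $0<\beta<\beta_0/2$. By Lemma 1 and the Cauchy–Schwarz inequality, for large $j$,
$$\|u_j-\hat u\|_\infty\le N_j^{-1-2\beta},\qquad\sum_n(1+|n|)^{1+2\beta}|[u_j]_n|\le C .$$

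The function $n^{-\beta}e^{2n\ell_j}$ is logarithmically convex in $n$. Its values at the endpoints show that it is bounded on $1\le n\le2N_j$, uniformly in $j$. So there is $R$ such that the $C^{1,\beta}$ norm of $u_j^\flat$ on $|t|\le2\ell_j$ is at most $R-2$. Apply Lemma 3 with this $R$. Fix a large $J$ and put $\tau=\ell_J\le\tau_0$.

We prove by induction that
$$\|u_j\|_{C^{1,\beta}(D(\tau,\ell_j))}\le R\qquad(j\ge J). \tag{13}$$
For $j=J$, the norm is at most $R-1$ by Lemma 3(ii). Assume (13) up to the index $j$, and apply Lemma 3(iii) with
$$N=N_j,\quad v=u_j,\quad u=u_{j+1},\quad E=u_{j+1}^\flat-u_j^\flat,\quad\mu=2N_j^{-1-2\beta}.$$
Condition (b) follows from (ii), and condition (c) follows from (7). We obtain
$$|u_{j+1}-u_j|\le2N_j^{-1-2\beta}\ln^2N_j\quad\text{on }D(\tau,0). \tag{14}$$

By (i) and (ii), this difference is at most $N_j^{-1-2\beta+o(1)}$ on $D(\tau,2\ell_j)$. The same bound holds on the mirror image of this set, since the functions are real on $\mathbb T$. Cauchy's estimates on disks of radius $1/N_j$ now give
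$$\|u_{j+1}-u_j\|_{C^{1,\beta}(D(\tau,\ell_j))}\le N_j^{-\beta/2}.$$
The sum of these bounds over $j\ge J$ is less than $1$ if $J$ is large. Since $\ell_j$ decreases, the induction is complete.

By (14) and reflection, the holomorphic functions $u_j$ converge uniformly on $\{|t|\le\tau\chi(x)\}$. This set is a complex neighborhood of $0$, and the limit equals $\hat u$ on the real axis. ∎

**Corollary 1.** *The interfaces for which Eq. (2) with exact data has a bounded family of solutions as $\alpha\to0$ form a meager set, both in $U$ and in $C^\infty(\mathbb T)$. This set contains no nonconstant interface with infinitely many crests. In particular, it contains no smooth basin with a flat rim.*

**Proof.** The functions that are analytic on some arc form a meager set in both spaces. For the second claim, consider the points near which $\hat u\equiv\min\hat u$. They form an open set. By Theorem 1, this set is also closed and contains every accumulation point of the crests. ∎

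The next theorem excludes every sequence of parameters, however sparse, and does so for analytic interfaces.

**Theorem 2.** *Let $u_*$ be a positive nonconstant trigonometric polynomial, and let $0<\vartheta<\beta_0$. There is a real analytic function $g$ on $\mathbb T$ such that, for every sufficiently small $\varepsilon>0$, the interface $\hat u=u_*+\varepsilon g$ has the following properties. For all small $\alpha$, every $\alpha$-solution satisfies*
$$\|u-\hat u\|_\infty\ge c\,|\ln\alpha|^{-1-\vartheta}. \tag{15}$$
*Moreover, with the convention $\inf\varnothing=\infty$,*
$$\lim_{\alpha\to0}\ \inf\{\|u\|:\ u\text{ is an }\alpha\text{-solution}\}=\infty. \tag{16}$$

**Proof.** Place a crest of $u_*$ at $0$. Apply Lemma 3 with $\beta=\vartheta/3$ and $R=1+\|u_*\|_{C^{1,\beta}(|t|\le1)}$. Put
$$g(x)=\sum_{j\ge j_0}n_j^{-1-2\beta}e^{-\tau_0n_j}\cos n_jx,\qquad n_j=\lfloor(1+2\eta)^j\rfloor,$$
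where $j_0$ is so large that the $n_j$ are distinct. This function is holomorphic for $|t|<\tau_0$ and belongs to $C^{1,\beta}$ on the closed strip. For small $\varepsilon$, the function $v=\hat u$ is therefore positive and satisfies condition (a) on that strip.

Suppose that, for arbitrarily large $N$, there is an $e^{-aN}$-solution $u$ with $\|u-\hat u\|_\infty\le N^{-1-3\beta}$. Let $n=n_j$ be the first frequency that is at least $(1+4\eta)N$. Then $n\le(1+10\eta)N$. Write
$$\hat u=V+T+V_1,$$
where $T$ is the term of frequency $n$, and $V$ and $V_1$ contain the lower and the higher frequencies. The polynomial $P=u^\flat-V$ satisfies
$$\deg P\le(1+o(1))\,n/(1+2\eta). \tag{17}$$

Put
$$L=1+5/\eta,\qquad\tau=\tau_0-L\ell,\qquad\Theta=\tfrac\varepsilon2n^{-1-2\beta}e^{-Ln\ell},\qquad\mu=\Theta e^{-3n\ell}.$$
Then $\mu=N^{-1-2\beta+o(1)}$, so $\|u-\hat u\|_\infty\le\mu$. On $D(\tau,\ell)$ we have $t\le\tau_0-(L-1)\ell$. Since $n_{j+1}\ge(1+\eta)n$ and $(L-1)(1+\eta)=L+4$, it follows that $|V_1|\le C\Theta e^{-4n\ell}=o(\mu)$ there.

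Together with Lemma 3(ii), this verifies (b) for $E=P-T$. Condition (c) follows from (7). Lemma 3(iii) gives
$$|P-T|\le2\mu\ln^2N\le\Theta e^{-2n\ell}\quad\text{on }D(\tau,0). \tag{18}$$

On the smaller set $D(\tau-\ell,0)$ we have $|T|\le2\Theta e^{-n\ell}$, and hence $|P|\le3\Theta e^{-n\ell}$. Since $i\tau\in D(\tau-\ell,\ell)$, Lemma 3(i) and (17) yield
$$|P(i\tau)|\le3\Theta\exp\big(-n\ell+(1+\eta)\ell\deg P\big)=o(\Theta).$$
But $T(i\tau)\ge\Theta$, which contradicts (18). This proves (15). Relation (16) follows from (15) and Lemma 1, applied with an exponent between $\vartheta$ and $\beta_0$. ∎

**Corollary 2.** *The interfaces in Theorem 2 are dense in $U_+$ and are sourcewise representable for small $p$. For every $r>0$, they occur in $\mathcal K(p,r)$ for all sufficiently small $p$. At any such interface, no a priori or a posteriori choice of $\alpha$ makes (2) a regularizing algorithm, even in the weak topology of $U$.*

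**Proof.** Density is immediate. The function $g$ lies in the range of $(K^*K)^p$ whenever $2hp<\tau_0$. Given $r$, take $u_*=h-c\cos x$ with $c>0$ so small that $u_*\in\mathcal K(p,r/2)$ for all $p\le1$, and then take $\varepsilon$ small.

For the last claim, use the admissible data $f_\delta=f$. If solutions of (2) converged weakly to $\hat u$, they would be bounded in $U$ and would converge uniformly. Equation (5), for an index with $[\hat u-h]_n\ne0$, would then force $\alpha\to0$. This contradicts (16). ∎

## 4. ERROR ESTIMATION FOR SMALL SOURCE ELEMENTS

In Corollary 2, the exponent $p$ is chosen after the radius $r$. We now reverse this order.

**Theorem 3.** *Let $F=U$, $B=I$, $0<p\le1$ and $0<\nu<p/4$. There are $r,\delta_0,C>0$ with the following property. If $\hat u\in\mathcal K(p,r)$, $0<\delta\le\delta_0$ and $\|f-f_\delta\|\le\delta$, then, for at least one of the values*
$$\alpha=\delta^{2/(2p+1)},\qquad\alpha=e^h\delta^{2/(2p+1)},$$
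*Eq. (2) has a solution $u\in U_+$ with*
$$\|u-\hat u\|\le C\delta^{2(p-\nu)/(2p+1)} .$$

**Proof.** Put $g=\hat u-h$ and $\kappa=h\nu$. Then $|[g]_n|\le re^{-2hp|n|}\le re^{-8\kappa|n|}$. Here $K^*=K$, and the operator $Q=KA'(\hat u)$ satisfies
$$[Q\xi]_{-k}=\frac1{2\pi}\int_{\mathbb T}\xi(x)e^{ik\varphi(x)}dx\quad(k\ge0),\qquad\varphi(z)=z+2ih+ig(z). \tag{19}$$
In this proof the constants are also independent of small $r$.

*Step 1: conjugation to a translation.* We seek $\lambda$ and $\Psi(w)=w+\psi(w)$, with $\psi$ periodic, such that $\Psi(w+\lambda)=\varphi(\Psi(w))$. This is the uniformization behind Arnold's complex rotation number; see [12]. With $g_\psi(w)=g(w+\psi(w))$, it suffices to solve
$$\lambda=2ih+i[g_\psi]_0,\qquad[\psi]_0=0,\qquad[\psi]_n=\frac{i[g_\psi]_n}{e^{in\lambda}-1}\quad(n\ne0). \tag{20}$$

Use the algebra norm $\|\psi\|_*=\sum|[\psi]_n|e^{3\kappa|n|}$. On the ball $\|\psi\|_*\le\kappa$, the map $\psi\mapsto g_\psi$ is bounded by $Cr$ and has Lipschitz constant $Cr$. On $|\lambda-2ih|\le h$, the factors $(e^{in\lambda}-1)^{-1}$ and their $\lambda$-derivatives are bounded uniformly in $n\ne0$. For small $r$, the contraction principle therefore solves (20).

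For $n<0$, these factors are $O(e^{-|n|\operatorname{Im}\lambda})$. So $\psi$ extends to the strip $-3\kappa\le\operatorname{Im}w\le\operatorname{Im}\lambda+3\kappa$. Let $\varepsilon=Cr$ bound $|\psi|$ on this strip, as well as $\|\psi\|_*$, $|\lambda-2ih|$ and $\|g\|_\infty$. Assume that $12\varepsilon\le\kappa$. By Rouché's theorem, $\Psi$ has an inverse $\Phi$ on $-2\kappa\le t\le2h+2\kappa$, and
$$|\Phi(z)-z|\le\varepsilon,\qquad\Phi(\varphi(x))=\Phi(x)+\lambda\quad(x\in\mathbb R).$$

Put $q=e^{i\lambda}$. The two candidate values of $\ln\alpha$ differ by $h$, while $|\operatorname{Im}\lambda-2h|\le\varepsilon$. At least one of them is therefore at distance at least $h/4$ from $\mathbb Z\operatorname{Im}\lambda$. For that value,
$$|q^n+\alpha|\ge c\max\{|q|^n,\alpha\}\qquad(n\in\mathbb Z). \tag{21}$$

*Step 2: the resolvent estimate.* For $m\ge0$, expand $e^{im\Psi(w)}=\sum_nc_{mn}e^{inw}$. With $\delta_{mn}$ the Kronecker symbol,
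$$|c_{mn}-\delta_{mn}|\le(e^{\varepsilon m}-1)e^{-3\kappa|n-m|}.$$
The series
$$Y_m(z)=\sum_{n\in\mathbb Z}\frac{c_{mn}}{q^n+\alpha}e^{in\Phi(z)}$$
converges for $-\kappa\le t\le2h+\kappa$ and satisfies
$$Y_m(\varphi(x))+\alpha Y_m(x)=e^{imx}. \tag{22}$$

By (21), the quotient $|e^{in\Phi}|/|q^n+\alpha|$ is at most $Ce^{-\kappa n+2\varepsilon|n|}$ on $t=2h+\kappa$. On $t=\kappa$, the same bound holds with an extra factor $\alpha^{-1}$. Summation gives
$$|Y_m|\le C\alpha^{-1}e^{-\kappa m/2}\quad\text{on }t=\kappa,$$
$$|Y_m|\le Ce^{-\kappa m/2},\qquad\Big|Y_m-\frac{e^{imz}}{q^m+\alpha}\Big|\le C\varepsilon e^{-\kappa m/2}\quad\text{on }t=2h+\kappa .$$
Consequently,
$$|[Y_m]_k|\le Ce^{-\kappa m/2}e^{\kappa k}\min\{\alpha^{-1},e^{2hk}\}\qquad(k\ge0).$$
The negative-frequency part of $Y_m$ is $O(\varepsilon e^{-\kappa m/2})$ for $t\le2h+\kappa/2$, and in particular on $\mathbb T$ and $\varphi(\mathbb T)$.

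Let $y=(Q+\alpha)\xi$. From (19) and (22),
$$[\xi]_{-m}=\sum_{k\ge0}[Y_m]_k[y]_{-k}+O(\varepsilon e^{-\kappa m/2}\|\xi\|).$$
Multiply by $(1+m^2)^{s/2}$ and sum over $m\ge0$. Since $\xi$ is real, this sum controls $\|\xi\|$. For small $\varepsilon$ the last term is absorbed, and
$$\|\xi\|\le C\sum_{k\ge0}e^{\kappa k}\min\{\alpha^{-1},e^{2hk}\}\,|[y]_{-k}| .$$
Thus $Q+\alpha$ is injective. It is invertible because $Q$ is compact. For $\nu\le\theta\le1$ we have $\min\{\alpha^{-1},e^{2hk}\}\le\alpha^{\theta-1-\nu}e^{2h(\theta-\nu)k}$, so
$$\|(Q+\alpha)^{-1}y\|\le C\alpha^{\theta-1-\nu}\sup_ke^{2h\theta|k|}|[y]_k|. \tag{23}$$

*Step 3: the nonlinear equation.* Put $\mathcal R(\xi)=A(\hat u+\xi)-A(\hat u)-A'(\hat u)\xi$. For $u=\hat u+\xi$, Eq. (2) becomes
$$\xi=(Q+\alpha)^{-1}\big[-\alpha g+K(f_\delta-f)-K\mathcal R(\xi)\big]. \tag{24}$$
Apply (23) with $\theta=p$ to the first term and with $\theta=1/2$ to the second. Since $\delta\le\alpha^{p+1/2}$, their total contribution is at most
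$$C\big(\alpha^{p-\nu}+\delta\alpha^{-1/2-\nu}\big)\le C_1\alpha^{p-\nu}.$$

Let $\|\xi_1\|,\|\xi_2\|\le\rho:=2C_1\alpha^{p-\nu}$. For small $\alpha$, formula (4) gives
$$|[K\mathcal R(\xi_1)-K\mathcal R(\xi_2)]_k|\le C|k|e^{-(2h-\kappa)|k|}\rho\|\xi_1-\xi_2\|.$$
By (23) with $\theta=1-\nu$, the right-hand side of (24) has Lipschitz constant $C\alpha^{-2\nu}\rho=O(\alpha^{p-3\nu})$ on this ball. For small $\delta$, it is therefore a contraction of the ball into itself. Its fixed point gives the required solution. ∎

**Remark 1.** The failure in Section 3 is caused by freezing the derivative. Let $\hat u\in U_+$ and $0<c<\min\hat u$. On $\{u\ge c\}$, the operator $A$ is injective, continuous and weakly sequentially closed. By [13], the minimizers of $\|A(u)-f_\delta\|_F^2+\alpha\|u-u^0\|^2$ on this set converge to $\hat u$ in $U$ when $\alpha\to0$ and $\delta^2/\alpha\to0$. These minimizers eventually satisfy (2) with $B=I$ and with $A'(u)^*$ in place of $K^*$. Thus the unfrozen equation recovers every interface in $U_+$, whereas the frozen one recovers only a meager set as $\alpha\to0$.

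**Remark 2.** All three theorems concern Eq. (2). The negative results carry over to the two-stage method whenever, as in [1], the second stage is run until its distance from a solution of (2) tends to zero. They do not cover iterations stopped far from such a solution. Theorem 3 does not assert that process (3) converges to the solution constructed there, and the suitable one of its two parameter values may depend on $\hat u$.
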